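# When Does Knowing the Network Help in Learning a Gaussian DAG?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian DAG model for network data of Li, Madrid Padilla and Zhou, $n$ individuals measured on $p$ variables are dependent through an unknown precision matrix supported on a known network. We ask what knowledge of the network is worth when nothing else is assumed about that matrix. For $n\ge p$, it has no minimax value if and only if the network is generically globally rigid in $\mathbb R^{p-2}$. On such a network, every structure learning rule is matched in the worst case by a rule that reads only $p$ individuals. On every other network, knowing the network strictly lowers the minimax error of every single-edge test. At the other extreme, if $n,p\to\infty$ and the average degree is $o(p)$, an edge can be tested asymptotically as well as from $n$ independent observations. This needs no condition on eigenvalues, maximum degree or initial estimates, and the order $p$ is sharp.

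## 1. Introduction

A Gaussian directed acyclic graph (DAG) model expresses each of $p$ variables as a linear function of its parents plus noise. Its statistical limits have mostly been studied for independent observations (e.g., Gao, Tai and Aragam, 2022). Li, Madrid Padilla and Zhou (2019), henceforth LMZ, extended the model to individuals linked by a known undirected network $G=([n],E)$. The columns of their data matrix $X\in\mathbb R^{n\times p}$ satisfy

$$X_j=\sum_k B_{kj}X_k+\varepsilon_j,\qquad \varepsilon_j\sim\mathcal N_n(0,\omega_j^2\Theta^{-1})\ \text{ independently},\tag{1}$$

where $B$ is supported on a DAG and the unknown precision matrix $\Theta$ vanishes on the non-edges of $G$.

LMZ remark that dependence lowers the effective sample size. They nevertheless obtain the independent-sample rate for $B$, given an initial value close to $\Theta$. This leaves open what the network itself contributes. Is a statistician who knows $G$, and nothing else about $\Theta$, better off than one who does not know $G$?

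The answer depends on whether $G$, built from rigid bars, has a unique shape. We prove the following.

1. For $n\ge p$, knowing $G$ has no minimax value exactly when $G$ is globally rigid in $\mathbb R^{p-2}$ (Theorem 3).
2. On every network of average degree $o(p)$, not knowing $\Theta$ costs asymptotically nothing in testing an edge (Theorem 4).
3. For fixed $p$, banded and Erdős–Rényi networks pass sharply from consistent edge testing to the situation in item 1 (Corollaries 6 and 7).

For example, with three variables an edge can be tested consistently on a path of $n$ individuals. If the two ends of the path are joined, the whole sample is worth no more than three individuals.

Section 2 formulates the problem and Section 3 introduces two procedures. Section 4 states the main theorems and compares them with earlier work. Section 5 treats particular networks, and Section 6 discusses limitations. The proofs are in the Appendix.

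**Notations.** We write $x_i$ for the rows of $X$ and $K_n$ for the complete graph. The space of symmetric matrices whose off-diagonal entries vanish outside $E$ is $\mathcal L$, and $\mathcal L_+$ is its positive definite part. The group of $k\times k$ lower triangular matrices with positive diagonal is $\mathcal T_k$. The space of $n\times k$ matrices vanishing above the diagonal is $\mathcal V_k$. For measures, $\|\mu\wedge\nu\|$ is the integral of the smaller density, $d_{TV}$ is total variation distance, and $\nu b$ is the image of $\nu$ under $Y\mapsto Yb$. Differential entropy is $\mathsf H$, mutual information is $\mathsf I$, and $\Phi$ is the standard normal distribution function. The letter $c$ denotes absolute constants.

## 2. The Model and the Value of a Network

### 2.1 Minimax Risk

Let $\Omega=\operatorname{diag}(\omega_j^2)$ and $\Psi=(I-B)^{-\top}\Omega(I-B)^{-1}$. Under (1), $X$ has the law $P_{\Theta,\Psi}$ of $\Theta^{-1/2}Z\Psi^{1/2}$, where $Z$ has independent standard normal entries. For two DAG models $\Psi_0,\Psi_1$, define

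$$R_G(\Psi_0,\Psi_1)=\inf_\phi\Big\{\sup_{\Theta\in\mathcal L_+}\mathbb E_{\Theta,\Psi_0}\phi+\sup_{\Theta\in\mathcal L_+}\mathbb E_{\Theta,\Psi_1}(1-\phi)\Big\},$$

where $\phi$ ranges over randomized tests. Without knowledge of the network, $\Theta$ is unrestricted and the risk is $R_{K_n}\ge R_G$. We call $G$ *uninformative* if equality holds for all pairs.

The risk is unchanged when both $\Psi_i$ are replaced by $g^\top\Psi_i g$ with $g$ invertible, or when either is rescaled. For a prior $\pi$ on $\mathcal L_+$, let $P_{\pi,\Psi}=\int P_{\Theta,\Psi}\,d\pi$. The minimax theorem for dominated testing problems (Kraft, 1955) gives

$$R_G(\Psi_0,\Psi_1)=\sup_{\pi_0,\pi_1}\|P_{\pi_0,\Psi_0}\wedge P_{\pi_1,\Psi_1}\|,\tag{2}$$

where the priors may be taken finitely supported.

### 2.2 Testing an Edge

Let $g_\beta=I+\beta e_1e_2^\top$, $\Psi_\beta=g_\beta^\top g_\beta$ and $R_G(\beta)=R_G(I,\Psi_\beta)$. This compares the empty DAG with the single edge $1\to2$ of weight $\beta$.

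Every single-edge comparison has this form. Suppose the alternative adds $t$ to $B_{ij}$ without creating a cycle. The matrix $X(I-B)\Omega^{-1/2}$ then consists of the standardized errors, with $tX_i/\omega_j$ added to column $j$. Since $X_i$ is a combination of the other errors, an orthogonal change of columns gives the problem above with $\beta=t\Psi_{ii}^{1/2}/\omega_j$.

If $\Theta$ is known, whitening and conditioning on the first column leaves a Gaussian shift. The optimal risk is then $\mathbb E\,2\Phi(-|\beta|\chi_n/2)$. By Jensen's inequality,

$$R_G(\beta)\ge 2\Phi(-|\beta|\sqrt n/2).\tag{3}$$

### 2.3 Global Rigidity

Place the vertices of $G$ at points of $\mathbb R^d$ with algebraically independent coordinates. The graph is *globally rigid in $\mathbb R^d$* if every placement with the same edge lengths is congruent to this one. The property does not depend on the points chosen, and it can be decided in randomized polynomial time (Gortler, Healy and Thurston, 2010). For $d=0$ we take it to mean that $G$ is connected.

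Call $V\in\mathbb R^{n\times k}$ *stressed* if it has rank $k$ and its column space is the kernel of a positive semidefinite matrix in $\mathcal L$. The following restates results of Connelly (2005) and Connelly, Gortler and Theran (2020).

**Lemma 1.** *For $n\ge d+2$, $G$ is globally rigid in $\mathbb R^d$ if and only if the set of stressed $n\times(d+1)$ matrices has nonempty interior.*

## 3. Methods

### 3.1 A Statistic that Ignores the Network

For $n\ge p$, let $U\in O(p)$ be the Gram–Schmidt orthonormalization of the rows $x_1,\dots,x_p$. Then $X=YU$, where $Y\in\mathcal V_p$ has positive diagonal. Let $W$ denote the factor $Y$ of a standard Gaussian matrix, and define $C\in\mathcal T_n$ by $CC^\top=\Theta^{-1}$.

**Lemma 2.** *For $u\in O(p)$, define $b(u)\in\mathcal T_p$ by $b(u)^\top b(u)=u\Psi u^\top$. For every positive definite $\Theta$, under $P_{\Theta,\Psi}$ the statistic $U$ has density*

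$$\rho_\Psi(u)=\prod_{j=1}^p b_{jj}(u)^{p+1-2j}$$

*with respect to Haar probability measure. Given $U=u$, the matrix $Y$ has the law of $CWb(u)$.*

Thus the law of $U$ is free of $\Theta$. Writing $R_U$ for the optimal risk of tests based on $U$, we have $R_G\le R_{K_n}\le R_U$.

### 3.2 A Conditional Score Test

When $\Psi=I$, the density of $X$ depends on $X$ only through

$$T(X)=\big((XX^\top)_{ij}: i=j\text{ or }ij\in E\big).$$

Conditional probabilities given $T$ are therefore free of $\Theta$. For a prior $\pi$ and numbers $h\ge0$, $\epsilon>0$, consider the following test of $\beta=0$.

**Step 1.** Compute the posterior mean $\bar\Theta=\mathbb E_\pi[\Theta\mid X]$ under $\Psi=I$, and set $\mathcal A=\{X_1^\top\bar\Theta X_2>h\sqrt n/2\}$.

**Step 2.** Reject if $\mathcal A$ occurs and $\mathbb P(\mathcal A\mid T)\le\Phi(-h/2)+\epsilon$.

Step 2 makes the type I error at most $\Phi(-h/2)+\epsilon$ for every $\Theta\in\mathcal L_+$, whatever the prior.

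## 4. Main Theoretical Results

### 4.1 Uninformative Networks

**Theorem 3.** *Let $n\ge p\ge2$. The following are equivalent.*

*(a) $G$ is globally rigid in $\mathbb R^{p-2}$.*

*(b) For every randomized rule $\widehat{\mathcal G}(X)$ with values in a finite set, such as the set of DAGs, there is a randomized rule $\widetilde{\mathcal G}(U)$ satisfying*

$$\mathbb P_\Psi(\widetilde{\mathcal G}\in A)\ \ge\ \inf_{\Theta\in\mathcal L_+}P_{\Theta,\Psi}(\widehat{\mathcal G}\in A)\qquad\text{for all }\Psi\text{ and all sets }A.$$

*(c) $G$ is uninformative.*

*(d) $R_G(\beta)=R_{K_n}(\beta)$ for some $\beta\ne0$.*

*When these hold, $R_G(\beta)=R_U(\beta)\ge2\Phi(-|\beta|\sqrt p/2)$, however large $n$ is.*

The dimension $p-2$ arises as follows. If $\Theta$ is close to a matrix with a $(p-1)$-dimensional kernel, then $X$ is noise plus a very large term of rank $p-1$. Global rigidity lets this kernel vary freely, so the unknown large term conceals the noise in $p-1$ directions. The unknown scale of $\Theta$ conceals the variance in the last direction.

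The converse must rule out every other way of concealing the DAG. Its proof constructs the semidefinite matrices of Lemma 1 from an arbitrary sequence of least favourable priors.

### 4.2 Networks of Small Average Degree

Let $\delta=(n+|E|)/(np)$, the number of nuisance parameters per entry of $X$.

**Theorem 4.** *Consider any sequence of networks and dimensions with $n\to\infty$ and $\delta\to0$.*

*(i) The edge test attains the risk available when $\Theta$ is known:*

$$\sup_{\beta\in\mathbb R}\big|R_G(\beta)-2\Phi(-|\beta|\sqrt n/2)\big|\to0.$$

*(ii) Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\Psi_0^{-1}\Psi_1$. If $\sqrt n(\kappa-1)\to\infty$, then $R_G(\Psi_0,\Psi_1)\to0$.*

The condition $\delta\to0$ cannot be weakened to $\delta\le1$. The band of width $p-1$ in Corollary 6 has $\delta\le1$ and is uninformative. Its risk tends to one, instead of zero, when $n^{-1/2}\ll\beta\ll p^{-1/2}$.

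### 4.3 Comparison to Other Results

The bound of LMZ for $B$ assumes an initial value with $\|\widehat\Theta^{(0)}-\Theta\|_2\le\lambda_{\min}(\Theta)$. Other guarantees from a single matrix, such as those of Zhou (2014) and Chen and Liu (2018), restrict the spectrum of the row covariance. Theorem 3 shows that some such outside knowledge is indispensable on globally rigid networks. Theorem 4 shows that none is needed for an edge test when $\delta\to0$. It allows hubs, arbitrarily ill-conditioned $\Theta$, and arbitrarily slow growth of $p$ with $n$.

Hoff (2016) considered an unrestricted nuisance covariance. In our notation, he showed that tests invariant under all invertible row transformations are trivial when $n\ge p$. Using the triangular subgroup instead is Stein's device (James and Stein, 1961), and for $G=K_n$ statement (b) is an instance of the Hunt–Stein theorem. For other graphs this group does not preserve the model.

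Uhler (2012), Gross and Sullivant (2018) and Bernstein et al. (2024) connected rigidity with the existence of the maximum likelihood estimator of $\Theta$ when $\Psi$ is known. The last paper is the closest to ours. It uses the theorem of Connelly, Gortler and Theran to show that a subgraph on at least $d+2$ vertices that is globally rigid in $\mathbb R^d$ forces at least $d+2$ samples. That problem has a different answer from ours. On a cycle with $p=3$ the estimator exists almost surely, yet the network is uninformative. On many disjoint copies of $K_{p+1}$ it never exists, yet Proposition 5 gives a consistent edge test.

The proof of Theorem 4 rests on an information bound for quadratic maps, Lemma 10. Its use of semialgebraic sections and Bézout bounds follows the approach to quantitative Sard theorems in Yomdin and Comte (2004).

## 5. Application to Particular Networks

By Theorem 3, the uninformative networks are the connected graphs for $p=2$ and the 2-connected graphs for $p=3$. For $p\ge3$, every $(p-2)(p-1)$-connected network is uninformative, because $d(d+1)$-connected graphs are globally rigid in $\mathbb R^d$ (Villányi, 2023). Small separators have the opposite effect.

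**Proposition 5.** *Fix $p$ and $\beta\ne0$. Suppose the vertices can be ordered so that $m$ of them are each separated from all other earlier vertices by a set of $p-2$ earlier vertices. Then $R_G(\beta)\to0$ as $m\to\infty$, uniformly in $G$.*

In both corollaries, $p\ge3$ and $\beta\ne0$ are fixed and $n\to\infty$.

**Corollary 6.** *Join $i$ and $j$ when $0<|i-j|\le k$. If $k\le p-2$, then $R_G(\beta)\to0$. If $k\ge p-1$, then $G$ is uninformative. If distances are taken modulo $n$, then $G$ is already uninformative at $k=p-2$.*

**Corollary 7.** *Let $G$ be an Erdős–Rényi graph with edge probability $\{\log n+(p-2)\log\log n+a_n\}/n$. If $a_n\to-\infty$, then $R_G(\beta)\to0$ in probability. If $a_n\to+\infty$, then $G$ is uninformative with probability tending to one.*

## 6. Discussion

For $n\ge p$, we have determined exactly when the network in model (1) has minimax value. We have also shown that an unknown $\Theta$ can begin to impair an edge test only at average degree of order $p$.

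These are worst-case statements, and the priors behind Theorem 3 use nearly singular $\Theta$. Theorem 4 compares two specified DAG models, so it does not give a rate for estimating a whole DAG. Its test comes from the minimax theorem, and we do not provide an efficient algorithm. Finally, for fixed $p$ we have not characterized all network sequences with $R_G(\beta)\to0$.

## Appendix A. Technical Details of Section 4

### A.1 Some Standard Facts

**(F1)** If a random vector has a Lebesgue density, its images under linear maps tending to the identity converge to it in total variation.

**(F2)** Projections of semialgebraic sets are semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. A semialgebraic family of nonempty sets over an open domain has a semialgebraic selection, which is $C^2$ outside a closed null set (van den Dries, 1998).

**(F3)** A system of $D$ equations of degree at most two in $D$ unknowns has at most $2^D$ nondegenerate solutions. A system of $a+b$ equations, each affine in each of two groups of $a$ and $b$ unknowns, has at most $\binom{a+b}{b}$ (Morgan and Sommese, 1987).

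**(F4)** The solvable group $\mathcal T_r$ is amenable. Hence it carries compactly supported probability measures $\eta_m$ with $d_{TV}(\eta_mb,\eta_m)\to0$ for every $b\in\mathcal T_r$ (Bondar and Milnes, 1981).

### A.2 Auxiliary Results for Theorem 3

For a prior $\pi$, let $\nu_\pi$ be the law of $CW$ when $\Theta\sim\pi$ is independent of $W$. In both lemmas, $n\ge p\ge2$.

**Lemma 8.** *If $G$ is globally rigid in $\mathbb R^{p-2}$, there are priors $\pi_m$ on $\mathcal L_+$ such that $d_{TV}(\nu_{\pi_m}b,\nu_{\pi_m})\to0$ for every $b\in\mathcal T_p$.*

**Lemma 9.** *Let $t\ne0$ and $\tau_{ij}=I+te_ie_j^\top$. Suppose priors $\pi_m$ on $\mathcal L_+$ satisfy $d_{TV}(\nu_{\pi_m}\tau_{ij},\nu_{\pi_m})\to0$ for all $p\ge i>j\ge1$. Fix finitely many nonzero polynomials on $\mathcal V_p$, each homogeneous in every column and not involving the last column.*

*Then there is a sequence $\Theta_m\in\mathcal L_+$, with factors $C_m$, such that for each of these polynomials $Q$, scalar multiples of $V\mapsto Q(C_mV)$ converge coefficientwise to a monomial $\prod_jV_{jj}^{d_j}$.*

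### A.3 Auxiliary Results for Theorem 4

**Lemma 10.** *Let $Z,Z'$ be independent standard Gaussian vectors in $\mathbb R^N$. If $T:\mathbb R^N\to\mathbb R^D$ has polynomial components of degree at most two and $D\le N$, then*

$$\mathsf I\big(T(Z);Z+Z'\big)\le cD\log(eN/D).$$

This bound does not involve the coefficients of $T$, which is what removes all conditions on $\Theta$.

**Lemma 11.** *Suppose $\delta\le1/3$. Let $\Theta$ have any finitely supported prior on $\mathcal L_+$, let $X\mid\Theta\sim P_{\Theta,I}$, and put $\bar\Theta=\mathbb E[\Theta\mid X]$. Then*

$$\mathbb E\big\{X_1^\top(\Theta-\bar\Theta)X_2\big\}^2\le cn\{\delta\log(e/\delta)\}^{1/3}.$$

## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 3

**(a) implies (b).** Take the priors of Lemma 8. By Lemma 2 and dominated convergence, for each $\Psi$ the law of $(Y,U)$ under $P_{\pi_m,\Psi}$ is within $o(1)$ in total variation of $\nu_{\pi_m}\otimes\rho_\Psi(u)\,du$.

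Let $\phi_a(X)$ be the probability that $\widehat{\mathcal G}=a$. Along a subsequence, the finitely many functions $u\mapsto\int\phi_a(Yu)\,d\nu_{\pi_m}(Y)$ converge weak-$*$ in $L^\infty(O(p))$. Their limits define a rule $\widetilde{\mathcal G}(U)$ with

$$\mathbb P_\Psi(\widetilde{\mathcal G}\in A)=\lim_m P_{\pi_m,\Psi}(\widehat{\mathcal G}\in A)$$

for all $\Psi$ and $A$. This gives (b).

**(b) implies (c), which implies (d).** Applied to tests, (b) gives $R_U\le R_G$, so $R_G=R_{K_n}=R_U$. Since $U$ can be generated from $p$ independent rows, (3) with $n=p$ gives the final assertion of the theorem.

**(d) implies (a).** The complete graph is globally rigid, so the preceding implications turn (d) into $R_G(\beta)=R_U(\beta)$.

*Step 1: least favourable priors are nearly invariant.* Choose priors $\pi_{0m},\pi_{1m}$ approaching the supremum in (2), and write $\nu_{im}=\nu_{\pi_{im}}$. Let $b(u)$ and $\rho(u)$ correspond to $\Psi_\beta$. The functions

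$$f_m(u)=\min\{1,\rho(u)\}-\|\nu_{0m}\wedge\rho(u)\,\nu_{1m}b(u)\|$$

are nonnegative. By Lemma 2, their integrals tend to $R_U(\beta)-R_G(\beta)=0$.

They are also equicontinuous. Indeed, $d_{TV}(\nu_\pi b,\nu_\pi b')$ is at most the distance between the laws of $Wb$ and $Wb'$, and (F1) applies. Hence $f_m(u)\to0$ at every $u$.

For $i>j$, each matrix $I\pm\beta e_ie_j^\top$ equals $b(u)$ for a signed permutation $u$, and there $\rho(u)=1$. Thus both $\nu_{1m}(I\pm\beta e_ie_j^\top)$ are within $o(1)$ of $\nu_{0m}$. It follows that $\pi_{1m}$ satisfies the hypothesis of Lemma 9 with $t=2\beta$.

*Step 2: choice of polynomials.* Suppose (a) fails. Let $\mathcal W_k$ be the semialgebraic set of stressed matrices in $\mathcal V_k$. Being stressed depends only on the column space, so Lemma 1 shows that $\mathcal W_{p-1}$ has empty interior in $\mathcal V_{p-1}$.

Let $k^*\ge1$ be the least $k$ for which $\mathcal W_k$ has empty interior. Choose a nonzero polynomial $Q^*$ vanishing on $\mathcal W_{k^*}$. This set is invariant under column scalings, so we may take $Q^*$ homogeneous in every column.

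For each $0\le k<k^*$, there is a nonzero polynomial map $A_k:\mathcal V_k\to\mathcal L$, homogeneous in every column, with $A_k(V)V=0$. For $k=0$, take $A_0=I$. For $k\ge1$, the linear system $AV=0$ has a nonzero solution $A\in\mathcal L$ for an open set of $V$. It therefore has one over the field of rational functions of $V$. Clear denominators and take a nonzero homogeneous component.

Define $Q_k(V,y)=y^\top A_k(V)y$ for $(V,y)\in\mathcal V_{k+1}$. For generic $V$, its columns and $e_{k+1},\dots,e_n$ span $\mathbb R^n$, so $Q_k\ne0$. Apply Lemma 9 to $Q^*,Q_0,\dots,Q_{k^*-1}$ to obtain $\Theta_m$ and $C_m$.

*Step 3: construction of semidefinite matrices.* We claim that for each $k\le k^*$ and all large $m$, there is a positive semidefinite $S_{k,m}\in C_m^\top\mathcal LC_m$ of rank $n-k$ such that

$$S_{k,m}\to\operatorname{diag}(0_k,I_{n-k}).$$

Its kernel is then spanned by the columns of $V_{k,m}=\binom{I_k}{F_m}$, where $F_m\to0$.

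For $k=0$, take $C_m^\top\Theta_mC_m=I$. Given the claim for $k<k^*$, consider $C_m^\top A_k(C_mV_{k,m})C_m$, which annihilates $V_{k,m}$. The monomial limit of $Q_k$ shows that a scalar multiple $\tilde A_m$ of this matrix has lower right block tending to $\operatorname{diag}(1,0,\dots,0)$. The equation $\tilde A_mV_{k,m}=0$ then gives $\tilde A_m\to e_{k+1}e_{k+1}^\top$.

For $s\ge0$, the smallest eigenvalue of the lower right block of $S_{k,m}-s\tilde A_m$ tends to $1-s$. Choose $s_m\to1$ at which it is zero, and put $S_{k+1,m}=S_{k,m}-s_m\tilde A_m$.

This matrix annihilates $V_{k,m}$, so it is congruent to the direct sum of $0_k$ and its lower right block. It is therefore positive semidefinite of rank at most $n-k-1$. It has the required limit, which forces equality in the rank. The claim follows.

Consequently $C_mV_{k^*,m}\in\mathcal W_{k^*}$, so $Q^*(C_mV_{k^*,m})=0$. But scalar multiples of $Q^*(C_m\,\cdot)$ converge to a monomial that equals one at $\lim_mV_{k^*,m}$. This is a contradiction. ∎

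### B.2 Proof of Theorem 4

Since $\delta\ge1/p$, we have $p\to\infty$. By symmetry, take $\beta\ge0$.

*Step 1: local alternatives.* Suppose $\beta\sqrt n\to h<\infty$, and put $\alpha=\Phi(-h/2)$. Take any sequences of finitely supported priors $\pi_0,\pi_1$, and use the test of Section 3.2 with $\pi=\pi_1$. Its type I error is at most $\alpha+\epsilon$.

To find its power, first work under the joint law $\Theta\sim\pi_1$, $X\mid\Theta\sim P_{\Theta,I}$. Let $Z=\Theta^{1/2}X$ and $\mathcal A^*=\{Z_1^\top Z_2>h\sqrt n/2\}$. Lemma 11 and the central limit theorem give $\mathbb P(\mathcal A\triangle\mathcal A^*)\to0$.

Given $(T,\Theta)$, the columns are exchangeable. With $k=\lfloor p/2\rfloor$,

$$\mathbb P(\mathcal A^*\mid T,\Theta)=\mathbb E\Big[\frac1k\sum_{j=1}^k\mathbf 1\{Z_{2j-1}^\top Z_{2j}>h\sqrt n/2\}\,\Big|\,T,\Theta\Big].$$

The average has mean tending to $\alpha$ and variance at most $1/(4k)$. Hence $\mathbb P(\mathcal A\mid T)=\mathbb P(\mathcal A\mid T,\Theta)\to\alpha$ in probability. The test therefore agrees with $\mathbf 1_{\mathcal A^*}$ with probability tending to one.

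The joint law of $(\Theta,X)$ under the alternative has likelihood ratio

$$\exp\{\beta Z_1^\top Z_2-\beta^2\|Z_1\|^2/2\}.$$

This converges in law to a variable of mean one. By contiguity, the agreement persists under the alternative. There $Z_1^\top Z_2/\sqrt n$ converges to $\mathcal N(h,1)$, so the type II error under $\pi_1$ tends to $\alpha$.

Letting $\epsilon\to0$ and using (2) and (3), we obtain $R_G(\beta)\to2\Phi(-h/2)$.

*Step 2: distant alternatives.* For (ii), reduce to $\Psi_0=I$ and $\Psi_1=g^2$, where $g$ is diagonal and $g_{11}/g_{22}=\sqrt\kappa$. Put $\Delta=\kappa^{1/2}-\kappa^{-1/2}$, so that $\sqrt n\Delta\to\infty$.

Let $O_\theta$ rotate the first two coordinates by the angle $\theta$. The nontrivial $2\times2$ block of $gO_\theta g^{-1}$ has determinant one and squared Frobenius norm $2+\Delta^2\sin^2\theta$. Thus $gO_\theta g^{-1}$ has the same singular values as $g_{\Delta\sin\theta}$.

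Fix $m\in\mathbb N$ and $h>0$. For $1\le j\le m$, let $\theta_j=jh/(\sqrt n\Delta)$ and $\Psi^{(j)}=O_{\theta_j}^\top g^2O_{\theta_j}$. For $i\ne j$, Step 1 gives

$$R_G(\Psi^{(i)},\Psi^{(j)})=R_G\big(\Delta\sin(\theta_j-\theta_i)\big)\le2\Phi(-h/2)+o(1).$$

For arbitrary priors, let $f_0$ and $f_j$ be the densities of $P_{\pi_0,I}$ and $P_{\pi_1,\Psi^{(j)}}$. Since $f_0$ is invariant under column rotations, every $\int\min(f_0,f_j)$ equals $\|P_{\pi_0,I}\wedge P_{\pi_1,\Psi_1}\|$. Treating the largest of $f_1,\dots,f_m$ separately gives the pointwise inequality

$$\sum_{j=1}^m\min(f_0,f_j)\le f_0+\sum_{1\le i<j\le m}\min(f_i,f_j).$$

Integration and (2) yield

$$\limsup R_G(\Psi_0,\Psi_1)\le 1/m+m\Phi(-h/2).$$

Let $h\to\infty$ and then $m\to\infty$. This proves (ii).

For the pair $(I,\Psi_\beta)$ we have $\kappa\ge1+\beta$. Every sequence $\beta\sqrt n$ has a subsequence converging in $[0,\infty]$, so Step 1 and (ii) together prove (i). ∎

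### B.3 Proof of Proposition 5

For each of the $m$ vertices $v$, let $\Pi_v$ be the plane orthogonal to the $p-2$ rows indexed by its separator. By the Markov property, given the earlier rows, $x_v$ is Gaussian with mean orthogonal to $\Pi_v$ and covariance proportional to $\Psi$. The direction of its projection on $\Pi_v$ therefore has a conditional law depending only on $\Psi$ and $\Pi_v$.

Let $\Lambda_v$ be the conditional likelihood ratio of this direction, and let $a(\Pi_v)>0$ be the Hellinger affinity of its two conditional laws. We have $a(\Pi)<1$ unless the quadratic form $\Psi_\beta$ is a multiple of the identity on $\Pi$. This happens only on a null set of planes.

By Lemma 2 with the rows reordered, all $\Pi_v$ have the same absolutely continuous law, free of $\Theta$. Hölder's inequality gives, under either hypothesis,

$$\mathbb E\prod_va(\Pi_v)\le\mathbb E\,a(\Pi)^m\to0.$$

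Under the null, successive conditioning gives $\mathbb E\prod_v\{\Lambda_v^{1/2}/a(\Pi_v)\}=1$. By Cauchy–Schwarz,

$$\mathbb P\Big(\prod_v\Lambda_v\ge1\Big)\le\mathbb E\prod_v\Lambda_v^{1/4}\le\Big\{\mathbb E\prod_va(\Pi_v)\Big\}^{1/2}\to0.$$

The same argument with $\Lambda_v^{-1}$ bounds the type II error. ∎

### B.4 Proofs of Corollaries 6 and 7

Put $d=p-2$. In a band of width at most $d$, each vertex after the first $d$ is separated from the earlier ones by its $d$ predecessors, so Proposition 5 applies. A band of width at least $d+1$ is globally rigid, since distances to $d+1$ affinely independent points determine a point.

Deleting any vertex from the circular band of width $d$ leaves a graph containing a spanning band of width $d$. That band is rigid in $\mathbb R^d$, because each successive point is determined up to reflection. A graph that stays rigid after deletion of any vertex is globally rigid (Tanigawa, 2015). Theorem 3 completes Corollary 6.

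If $a_n\to-\infty$, the number of vertices of degree at most $d$ tends to infinity in probability (Bollobás, 2001, Chapter 3). A fraction $1/(d+1)$ of them can be chosen pairwise nonadjacent. List any fixed number $m$ of these last and use their neighbourhoods, padded to size $d$, in Proposition 5. Then let $m\to\infty$.

If $a_n\to+\infty$, the minimum degree is at least $d+1$ with high probability. With high probability, the random graph process becomes globally rigid in $\mathbb R^d$ as soon as its minimum degree reaches $d+1$ (Lew et al., 2023, Corollary 1.4). Theorem 3 completes Corollary 7. ∎

## Appendix C. Proofs of Auxiliary Results

### C.1 Proof of Lemma 1

For $d\ge1$, a stress matrix of $q\in\mathbb R^{n\times d}$ is a matrix $S\in\mathcal L$ with $S[\mathbf 1,q]=0$. We use two published results.

- If a generic $q$ has a stress matrix of rank $n-d-1$, then $G$ is globally rigid (Connelly, 2005).
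- If $G$ is globally rigid, then every $q$ in some nonempty open set has a positive semidefinite stress matrix of rank $n-d-1$ (Connelly, Gortler and Theran, 2020, Theorem 2.10).

For invertible diagonal $D$, the substitution $(V,S)\mapsto(DV,D^{-1}SD^{-1})$ preserves being stressed. The second result therefore gives an open set of stressed matrices $D[\mathbf 1,q]$. Conversely, every nonempty open set of matrices contains some $D[\mathbf 1,q]$ with $q$ generic, and the first result applies.

For $d=0$, the Laplacian of a connected graph shows that $D\mathbf 1$ is stressed. If $G$ is disconnected, a nowhere-zero vector cannot span the kernel of a matrix in $\mathcal L$, since its restriction to each component also lies in that kernel. ∎

### C.2 Proof of Lemma 2

In Gram–Schmidt coordinates, Lebesgue measure is proportional to $\prod_jY_{jj}^{p-j}\,dY\,du$. Up to a factor free of $\Psi$, the density of $(Y,U)$ is therefore

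$$(\det\Psi)^{-n/2}\exp\{-\tfrac12\|C^{-1}Yb(u)^{-1}\|_F^2\}\prod_jY_{jj}^{p-j}.$$

Substitute $Y=CWb(u)$. Right multiplication by $b$ on $\mathcal V_p$ has Jacobian $\prod_jb_{jj}^{n-j+1}$, and $\prod_jb_{jj}=(\det\Psi)^{1/2}$. The density becomes $\rho_\Psi(u)$ times the density of $W$. ∎

### C.3 Proof of Lemma 8

Put $r=p-1$ and $V_F=\binom{I_r}{F}$. Partition $n\times n$ matrices into blocks of sizes $r$ and $n-r$.

*Part 1: a surjective map.* By Lemma 1 and (F2), there is a closed ball $\mathcal F$ of matrices $F$ and a $C^2$ choice of positive semidefinite $S(F)\in\mathcal L$ with kernel spanned by $V_F$. In particular, $S_{22}(F)\succ0$. Shrink the ball so that any $r$ rows of $V_F$ are independent. We claim that

$$\{AV_F:A\in\mathcal L\}=\{M:V_F^\top M\text{ is symmetric}\}.\tag{4}$$

Differentiating $SV_F=0$ gives $\dot SV_F=-S\binom0{\dot F}$. As $\dot F$ varies, this yields every $M$ with $V_F^\top M=0$.

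It remains to show that $V_F^\top\mathcal LV_F$ contains every symmetric matrix. Let a symmetric $H$ be orthogonal to this space, and let $v_i$ be the rows of $V_F$. Then $v_i^\top Hv_j=0$ whenever $j=i$ or $ij\in E$.

A nonzero vector in the column space of $V_F$ has at most $r-1$ zero entries. Hence $e_i\notin\ker S$, and row $i$ of $SV_F=0$ is a nontrivial relation among $v_i$ and its neighbours. By general position these rows span $\mathbb R^r$. So $Hv_i=0$ for all $i$, which gives $H=0$ and proves (4).

The rank in (4) is constant. For symmetric $\Lambda$, the minimum-norm solution $A(F,\Lambda)\in\mathcal L$ of $AV_F=\binom\Lambda0$ is thus continuous in $F$ and linear in $\Lambda$.

*Part 2: the priors.* Draw independently $F$ uniform on $\mathcal F$, $\Gamma\sim\eta_m$ from (F4), and $\log s$ uniform on $[0,m]$. Multiplying $\Gamma$ by a large constant preserves (F4), so we may assume $\|\Gamma^{-1}\|_2\le1/m$. Set

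$$\Theta'=S(F)+A\big(F,(\Gamma\Gamma^\top)^{-1}\big),\qquad\Theta=s^{-2}\Theta'.$$

For large $m$ we have $\Theta'_{22}\succ0$. Also $\Theta'_{21}=-\Theta'_{22}F$, and the Schur complement of $\Theta'_{22}$ is $(\Gamma\Gamma^\top)^{-1}$. Thus $\Theta\in\mathcal L_+$, with

$$C=s\begin{pmatrix}\Gamma&0\\F\Gamma&C_2\end{pmatrix},\qquad C_2C_2^\top=(\Theta'_{22})^{-1}.$$

As $m\to\infty$, $C_2$ converges uniformly to the triangular factor $C_0(F)$ of $S_{22}(F)^{-1}$.

*Part 3: invariance.* Fix $b\in\mathcal T_p$ and write

$$Wb=\begin{pmatrix}W_1&0\\W_2&b_{pp}w\end{pmatrix},\qquad CWb=s\begin{pmatrix}\Gamma W_1&0\\F\Gamma W_1+C_2W_2&b_{pp}C_2w\end{pmatrix}.$$

Here $w$ comes from the last column of $W$ and does not depend on $b$. Each of the following successive replacements changes the law of $CWb$ by $o(1)$ in total variation.

1. Replace $C_2$ by $C_0(F)$. Given $(F,\Gamma,s)$, this multiplies $Wb$ on the left by a triangular matrix tending to the identity, so (F1) applies.
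2. Replace $\Gamma W_1$ by $\Gamma$. Given $(F,W,s)$, use (F4), and then use dominated convergence.
3. Drop the term $N=C_0(F)W_2$. The triple $(F,N,C_0(F)w)$ has a fixed density and is independent of $(\Gamma,s)$. By (F1), replacing its first component by $F+N\Gamma^{-1}$ has a vanishing effect.
4. Replace $\Gamma$ by $b_{pp}\Gamma$, using (F4). Then replace $b_{pp}s$ by $s$.

The result is

$$s\begin{pmatrix}\Gamma&0\\F\Gamma&C_0(F)w\end{pmatrix},$$

whose law does not depend on $b$. Comparison with $b=I$ finishes the proof. ∎

### C.4 Proof of Lemma 9

Fix $Q$ and $\tau=\tau_{ij}$. Let $\Delta(Y)=\min\{1,|Q(Y\tau)/Q(Y)-1|\}$, with value one if $Q(Y)=0$.

When $Q(Y)\ne0$, the function $q(k)=Q(Y\tau^k)$ is a nonzero polynomial of degree at most $\deg Q$. Moreover,

$$\frac{q(k+1)}{q(k)}=\prod_{z}\Big(1+\frac1{k-z}\Big),$$

where $z$ runs over the roots with multiplicity. The ratio is close to one unless $k$ is near a root. Hence $K^{-1}\sum_{k=1}^K\Delta(Y\tau^k)\to0$ as $K\to\infty$, uniformly over such $Y$.

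Since $Q(Y)\ne0$ almost surely, asymptotic invariance gives $\int\Delta\,d\nu_{\pi_m}\to0$. Summing over the finitely many pairs $(Q,\tau)$, we can choose $\Theta_m$ such that $\mathbb E\,\Delta(C_mW)\to0$ for all of them.

Normalize the coefficient vector of each $Q(C_m\,\cdot)$ and pass to a subsequence with limit $\tilde Q\ne0$. By bounded convergence, $\tilde Q(W\tau_{ij})=\tilde Q(W)$ almost surely, and hence identically. Iterating and using that $\tilde Q$ is a polynomial, we see that it is unchanged when any multiple of column $i$ is added to column $j<i$.

The last column is arbitrary in rows $p,\dots,n$, and $\tilde Q$ does not involve it. Taking $i=p$ shows that $\tilde Q$ does not involve these rows. The remaining column operations reduce a generic upper block to its diagonal. So $\tilde Q$ depends only on the diagonal, and homogeneity in each column makes it a multiple of a monomial. ∎

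### C.5 Proof of Lemma 10

Replace $T(Z)$ by $T(Z)+\epsilon\zeta$, where $\zeta\in\mathbb R^D$ is standard Gaussian, and append $\zeta$ to $Z$. This at most doubles $N$. By lower semicontinuity of mutual information as $\epsilon\to0$, it suffices to treat the new map.

We may therefore assume that $T$ is onto, that the entropies below are finite, and that

$$J(z)=\det\{\nabla T(z)\nabla T(z)^\top\}^{1/2}$$

is bounded away from zero.

*Part 1: a volume bound.* For $a\in\mathbb R^N$ and $t,\lambda\in\mathbb R^D$, let

$$\mathcal E(t,\lambda)=\min_{T(z)=t}\big\{\|z-a\|^2+\|\nabla T(z)^\top\lambda\|^2\big\}.$$

We show that for almost every $a$ and every $s>0$,

$$\iint e^{-\mathcal E(t,\lambda)/(2s)}\,dt\,d\lambda\le\binom ND\binom{2N}{2D}(2\pi s)^D.\tag{5}$$

By (F2), choose a minimizer $z(t,\lambda)$ that is $C^2$ outside a closed null set. Put $\xi=\nabla T(z)^\top\lambda$. Differentiating $T(z)=t$ gives $\xi^\top dz=\lambda^\top dt$, and hence

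$$\sum_{i=1}^Nd\xi_i\wedge dz_i=\sum_{j=1}^Dd\lambda_j\wedge dt_j.$$

Taking $D$th exterior powers yields

$$1\le\sum_{L\subset[N],\,|L|=D}\Big|\det\frac{\partial(z_L,\xi_L)}{\partial(t,\lambda)}\Big|.\tag{6}$$

Next we bound the multiplicity of $(t,\lambda)\mapsto(z_L,\xi_L)$. Let $H(\lambda)$ be the Hessian of $\lambda^\top T$, which is linear in $\lambda$ and free of $z$. For some Lagrange multiplier $\mu\in\mathbb R^D$,

$$\xi=\nabla T(z)^\top\lambda,\qquad z+H(\lambda)\xi-\nabla T(z)^\top\mu=a.$$

With $(a,z_L,\xi_L)$ fixed, these are $2N$ equations. Each is affine in $(z_{L^c},\xi_{L^c})$ and affine in $(\lambda,\mu)$.

The equations also define a polynomial map $(z,\lambda,\mu)\mapsto(a,z_L,\xi_L)$ from $\mathbb R^{N+2D}$ to itself. By Sard's theorem, all real solutions are nondegenerate for almost every $(a,z_L,\xi_L)$. By (F3) there are then at most $\binom{2N}{2D}$ of them, and each determines $(t,\lambda)$. By Fubini's theorem, for almost every $a$ this bound holds for almost every $(z_L,\xi_L)$.

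Multiply (6) by $e^{-\mathcal E/(2s)}$ and use $\mathcal E\ge\|z_L-a_L\|^2+\|\xi_L\|^2$. The area formula gives (5).

*Part 2: the entropy of $T(Z)$.* Choose $a$ satisfying (5) with $\|a\|\le1$, and let $s=N/D$. Put $w(t)=\int e^{-\mathcal E(t,\lambda)/(2s)}\,d\lambda$. For every $z$, Gaussian integration gives

$$w(T(z))\ge e^{-\|z-a\|^2/(2s)}(2\pi s)^{D/2}/J(z).$$

Gibbs' inequality and (5) now imply

$$\mathsf H(T(Z))\le\log\!\int\! w-\mathbb E\log w(T(Z))\le\mathbb E\log J(Z)+cD\log(eN/D).\tag{7}$$

*Part 3: the conditional entropy.* Let $Y=Z+Z'$. Let $L=L(Z)$ index a $D\times D$ minor $J_L$ of $\nabla T(Z)$ with largest absolute value. By Cauchy–Binet, $|J_L|\ge J\binom ND^{-1/2}$.

For a fixed set $L_0$, put $q_{L_0}=\mathbb P(L=L_0\mid Y,Z_{L_0^c})$. Given $(Y,Z_{L_0^c})$, the vector $Z_{L_0}$ is Gaussian with covariance $I/2$, so its density is at most one. After also conditioning on $L=L_0$, its density is at most $1/q_{L_0}$. Since $\mathbb E(1/q_L)\le\binom ND$, Jensen's inequality gives

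$$\mathsf H(Z_L\mid Y,L,Z_{L^c})\ge\mathbb E\log q_L\ge-\log\binom ND.$$

By (F3), the map $z_L\mapsto T(z)$ is at most $2^D$-to-one where $J_L\ne0$. Conditioning and changing variables therefore give

$$\begin{aligned}\mathsf H(T(Z)\mid Y)&\ge\mathsf H(Z_L\mid Y,L,Z_{L^c})+\mathbb E\log|J_L|-D\log2\\&\ge\mathbb E\log J(Z)-cD\log(eN/D).\end{aligned}$$

Subtract this from (7). ∎

### C.6 Proof of Lemma 11

Split the columns into two groups of sizes $k_1,k_2\ge p/3$, with column $i$ in group $i$ for $i=1,2$. Let $T_i$ be the statistic of Section 3.2 computed from group $i$, and put $M_i=\mathbb E[X_iX_i^\top\mid T_i]$.

By sufficiency, given $(T_1,T_2,\Theta)$ the groups are independent, with laws free of $\Theta$. Since $\bar\Theta$ is a function of $T_1+T_2$,

$$\mathbb E(X_1^\top\bar\Theta X_2)^2=\mathbb E\operatorname{tr}(\bar\Theta M_1\bar\Theta M_2)=\mathbb E\operatorname{tr}(K\tilde M_1K\tilde M_2),\tag{8}$$

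where $K=\Theta^{-1/2}\bar\Theta\Theta^{-1/2}$ and $\tilde M_i=\Theta^{1/2}M_i\Theta^{1/2}$.

Condition on $\Theta$ and whiten group $i$ to obtain a standard Gaussian matrix $Z$. The statistic $T_i$ consists of $n+|E|$ quadratic forms in $Z$. Given $T_i$, each column of $(Z+Z')/\sqrt2$ has second moment $(I+\tilde M_i)/2$, by exchangeability.

Let $m_1,\dots,m_n$ be the eigenvalues of $\tilde M_i$, and let $\psi(x)=x-1-\log x$. Since the Gaussian maximizes entropy for a given second moment,

$$\mathsf I(T_i;Z+Z')\ge\frac{k_i}2\,\mathbb E\sum_j\psi\Big(\frac{1+m_j}2\Big)\ge\frac{k_i}{16}\,\mathbb E\sum_j(1-m_j)_+^2.$$

Put $\eta=\{\delta\log(e/\delta)\}^{1/3}<1$. Lemma 10 gives $\mathbb E\sum_j(1-m_j)_+^2\le cn\eta^3$. So the expected number of eigenvalues below $1-\eta$ is at most $cn\eta$.

For each $i$, take the span of the eigenvectors of $\tilde M_i$ with eigenvalue at least $1-\eta$. Let $P$ project onto the intersection of these two spaces. Then $\tilde M_i\succeq(1-\eta)P$ and $\mathbb E\operatorname{rank}P\ge n-cn\eta$.

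Apply $x^2\ge3-2/x$ to the eigenvalues of the compression of $K$ to the range of $P$. By interlacing, their reciprocals sum to at most $\operatorname{tr}K^{-1}$. Hence

$$\operatorname{tr}(K\tilde M_1K\tilde M_2)\ge(1-\eta)^2\operatorname{tr}(KPKP)\ge(1-\eta)^2\big(3\operatorname{rank}P-2\operatorname{tr}K^{-1}\big).$$

Conditioning on $X$ gives $\mathbb E\operatorname{tr}K^{-1}=\mathbb E\operatorname{tr}(\bar\Theta^{-1}\Theta)=n$. Thus (8) is at least $n-cn\eta$.

Finally, $X_1^\top\bar\Theta X_2$ is the conditional expectation given $X$ of $X_1^\top\Theta X_2$, whose second moment is $n$. Their mean squared difference is therefore at most $cn\eta$. ∎
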